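# A Square-Root Law for Heterogeneous Treatment Effects Under Hölder Continuity in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao and Zhou showed that their RXlearner with nearest-neighbor base learners estimates the conditional average treatment effect at the optimal order when the dimension $d$ is fixed. We ask how far it can be improved when $d\to\infty$. We keep their model: randomized treatment, uniform covariates on a cube, Gaussian noise, and $(L,\alpha)$-Hölder responses. There are $n=d^{\gamma_1+o(1)}$ treated units and $m=d^{\gamma_0+o(1)}$ controls, with non-integer exponents $1<\gamma_1\le\gamma_0$. Put $j_w=\lceil\gamma_w\rceil$. If $j_0\le2j_1$, then for every $\alpha\in(0,1]$ the minimax mean squared error converges to
$$L^2\,\frac{\Gamma(\alpha+1/2)}{\sqrt\pi}\Big(\frac{8}{\pi^2j_0}\Big)^{\alpha}.$$
Within this regime, $\sqrt m$ treated units are therefore as good as $m$. For $\alpha=1$ we also find the limit when $j_0>2j_1$, and the threshold is then sharp. An Xlearner with weight $g\equiv1$ attains these limits. With the weight $g\equiv0$ analyzed by Zhao and Zhou, and a first stage of error at most $d^{o(1)}$, the best possible limit has $j_1$ in place of $j_0$.

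**Keywords:** conditional average treatment effect; unbalanced design; exact minimax constant; Hölder continuity; high dimension

**MSC:** 62G08; 62C20; 62D20

## 1. Introduction

Many experiments have far more controls than treated units. The Xlearner of Künzel et al. [1] was designed to estimate the conditional average treatment effect (CATE) from such data. It fits one CATE estimate in each arm and averages the two with a weight $g$.

Zhao and Zhou [2] introduced the RXlearner, which learns this weight, and extended the theory of [1] from Lipschitz to Hölder responses. With $g\equiv0$, nearest-neighbor (KNN) base learners, $d>2$ and $1/2<\alpha<1$, they bound the mean squared error by a multiple of
$$m^{-2\alpha/(2\alpha+d)}+n^{-2\alpha/(2\alpha+d)}.\tag{1}$$
They also show that the exponents cannot be improved. Minimax rates for effects smoother than the responses are studied in [3–5]. These results treat $d$ as fixed and leave constants unspecified. When the sample sizes are polynomial in $d$, both terms in (1) tend to one. The bound then says nothing about the value of more controls, a better weight or a better base learner.

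Exact constants can settle such questions. For a single regression function, Pinsker [6] found the constant over Sobolev ellipsoids. Lu et al. [7] obtained Pinsker bounds for kernel ellipsoids on spheres with polynomial sample sizes, and theirs is the closest setting to ours. Young [8] found the exact risk for pointwise estimation of a Hölder function as $d\to\infty$. These results do not give the integrated risk over a Hölder ball, which is not an ellipsoid, and they do not treat two unequal samples.

We prove three results for the model of [2], with sample sizes that grow as non-integer powers of $d$ above the first.

1. We find the limit of the minimax risk for every $\alpha\in(0,1]$ when $j_0\le2j_1$. This includes $\sqrt m\le n\le m$, and the limit depends on the larger arm only. For $\alpha=1$ we find the limit at every degree of imbalance.
2. The weight $g\equiv1$ attains these limits. Under a mild condition on the first stage, the weight $g\equiv0$ gains nothing from the surplus controls, and it loses a factor that approaches four.
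3. With KNN base learners, the worst-case risk stays above a constant that does not depend on $\gamma_0$ or $\gamma_1$, however the weight is learned.

The main step shows that the part of a Hölder function that cannot be learned behaves like a Hölder function of independent Gaussian variables. It adapts to the cube the decomposition of Gaussian polynomials of De and Servedio [9]; see also [10,11]. We combine this with a sharp Gaussian variance inequality, proved by the pairing argument of the Korneichuk–Stechkin lemma [12].

Section 2 gives the model and the estimator, and Section 3 states the results. Section 4 evaluates the limits in examples, and Section 5 concludes. The main proofs are in Appendix A.

## 2. Methodology

### 2.1. Models and Assumptions

We write $|\cdot|$ for the Euclidean norm. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L^2([0,1]^d)$. A function is *Hölder* if $|f(x)-f(y)|\le L|x-y|^\alpha$ for all $x,y$.

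**Assumption 1** (The class $\mathcal D^H_{mn}$ of [2]). *We observe $m$ controls ($w=0$) and $n$ treated units ($w=1$), with*
$$Y_i^w=\mu_w(X_i^w)+\varepsilon_i^w.$$
*The covariates are uniform on $[0,1]^d$, the errors are $N(0,\sigma^2)$, and all these variables are independent. Both $\mu_0$ and $\mu_1$ are Hölder.*

**Assumption 2** (Polynomial sample sizes). *The parameters $L,\sigma>0$ and $\alpha\in(0,1]$ are fixed. As $d\to\infty$,*
$$\frac{\log n}{\log d}\to\gamma_1,\qquad\frac{\log m}{\log d}\to\gamma_0,$$
*where $1<\gamma_1\le\gamma_0<\infty$ are not integers. We put $j_w=\lceil\gamma_w\rceil$.*

The CATE is $\tau=\mu_1-\mu_0$. The worst-case expected mean squared error and the minimax risk are
$$R(\hat\tau)=\sup_{\mu_0,\mu_1}\mathbb E\|\hat\tau-\tau\|^2,\qquad R_{mn}=\inf_{\hat\tau}R(\hat\tau).$$

### 2.2. Meta-Algorithms

The Xlearner first fits $\hat\mu_0$ and $\hat\mu_1$, each from its own arm. Its second stage regresses $Y_i^1-\hat\mu_0(X_i^1)$ on $X_i^1$ to obtain $\hat\tau_1$, and $\hat\mu_1(X_i^0)-Y_i^0$ on $X_i^0$ to obtain $\hat\tau_0$. The output is
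$$\hat\tau=g\hat\tau_0+(1-g)\hat\tau_1,\qquad0\le g\le1.\tag{2}$$
When treated units are scarce, the usual choices are $g\equiv0$ and the propensity score $g=n/(m+n)$ [1]. The RXlearner also has the form (2), with $g$ fitted from the data.

### 2.3. A Cosine-Network Base Learner

Let $\mathcal H_r$ be the span of the functions $\prod_i\cos(\pi\xi_ix_i)$ with $\xi\in\mathbb Z^d$ and $|\xi|^2=r$. These spaces are the orthogonal eigenspaces of the Neumann Laplacian, with $\Delta f=-\pi^2rf$ on $\mathcal H_r$. The space $\mathcal H_{<j}=\bigoplus_{r<j}\mathcal H_r$ has dimension $O(d^{j-1})$. Define the compact convex set
$$\mathcal C_j(k)=\overline{\operatorname{conv}}\{\pm k\cos a:\ a\in\mathcal H_{<j},\ \|a\|\le k\}\subset C([0,1]^d).$$
Given pairs $(X_i,T_i)_{i\le\ell}$ with mean response $\bar T$, the base learner $\mathcal A_{j,k}$ returns
$$\bar T+\operatorname*{arg\,min}_{h\in\mathcal C_j(k)}\Big\{\|h\|^2-\frac2\ell\sum_{i=1}^\ell(T_i-\bar T)h(X_i)\Big\}.$$

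**Algorithm 1.**

1. Set $k=\log d$.
2. Use $\mathcal A_{j_1,k}$ for the two regressions on treated units, $\hat\mu_1$ and $\hat\tau_1$.
3. Use $\mathcal A_{j_0,k^2}$ for the two regressions on controls, $\hat\mu_0$ and $\hat\tau_0$.
4. Return (2).

**Remark 1.** *The algorithm does not use $L$, $\alpha$ or $\sigma$. We make no claim about its computational cost.*

## 3. Asymptotic Properties

### 3.1. Fundamental Definitions and Results

**Definition 1.** *For $j\ge1$ and $Z\sim N(0,1)$, let*
$$V_j=\frac{L^2}{4}\,\mathbb E\Big|\frac{2Z}{\pi\sqrt j}\Big|^{2\alpha}=\frac{L^2\,\Gamma(\alpha+1/2)}{4\sqrt\pi}\Big(\frac8{\pi^2j}\Big)^\alpha.$$

We use three standard facts [13,14]. Here $\Phi$ is the standard normal distribution function.

- **(F1)** For $f\in\mathcal H_{<r}$ and $p<\infty$, we have $\|f\|_{L^p}\le C_{p,r}\|f\|$. Also, $1$-Lipschitz functions on the cube are sub-Gaussian about their means with an absolute constant. Both follow from the dimension-free logarithmic Sobolev inequality.
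- **(F2)** If a set has standard Gaussian measure at least $\Phi(t)$, its closed $s$-neighborhood has measure at least $\Phi(t+s)$.
- **(F3)** A random vector $z$ with law $P$ can be coupled to a standard Gaussian vector $z'$ so that $\mathbb E|z-z'|^2\le2\,\mathrm{KL}(P\,\|\,N(0,I))$.

The following approximation is classical [12].

**Lemma 1.** *If $f$ is Hölder and $t>0$, there is an $L\alpha t^{\alpha-1}$-Lipschitz function $u_t$ with $\|f-u_t\|_\infty\le\frac12L(1-\alpha)t^\alpha$. Consequently, $\operatorname{dist}(f,\mathcal H_{<r})\le Lr^{-\alpha/2}$ for $r\ge1$. In particular, $\|f-\int f\|\le L$.*

**Proof of Lemma 1.** Since $s^\alpha\le(1-\alpha)t^\alpha+\alpha t^{\alpha-1}s$, we may take
$$u_t(x)=\max_y\{f(y)-L\alpha t^{\alpha-1}|x-y|\}-\tfrac12L(1-\alpha)t^\alpha.$$
Then use $\operatorname{dist}(u_t,\mathcal H_{<r})\le\|\nabla u_t\|/(\pi\sqrt r)$ with $t=r^{-1/2}$. $\square$

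Our main tool is a joint bound on the approximation errors of one function at two resolutions.

**Proposition 1.** *Fix integers $2\le j_1\le j_0$, put $q=j_1/j_0$, and let $k=k_d\to\infty$. As $d\to\infty$, uniformly over Hölder functions $f$ with mean zero,*
$$q\operatorname{dist}\big(f,\mathcal C_{j_1}(k)\big)^2+(1-q)\operatorname{dist}\big(f,\mathcal C_{j_0}(k)\big)^2\le V_{j_0}+o(1).$$
*In particular, $\operatorname{dist}(f,\mathcal C_j(k))^2\le V_j+o(1)$ for each $j\ge2$.*

**Proof of Proposition 1.** See Appendix A.1. $\square$

### 3.2. The Minimax Risk

**Theorem 1** (Square-Root Law). *Let Assumptions 1 and 2 hold.*

1. *If $j_0\le2j_1$, then $R_{mn}\to4V_{j_0}$.*
2. *If $j_0>2j_1$ and $\alpha=1$, then*
$$R_{mn}\to\frac{L^2}{\pi^2}\Big(\frac1{j_1}+\frac1{j_0-j_1}\Big)>4V_{j_0}.$$
3. *In all cases, $V_{j_1}+V_{j_0}-o(1)\le R_{mn}\le V_{j_1}+3V_{j_0}+o(1)$.*

*Algorithm 1 with $g\equiv1$ achieves all three upper bounds.*

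**Proof of Theorem 1.** See Appendices A.2 and A.3. $\square$

**Remark 2.** *If $n\ge\sqrt m$, then $2j_1\ge\gamma_0$, so $j_0\le2j_1$. Hence $R_{mn}/R_{mm}\to1$. The least favorable responses in this case satisfy $\mu_1=-\mu_0$ and vary at a frequency that neither arm can resolve.*

### 3.3. The Risk When the Weight Favors the Treated Arm

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\sup_{\mu_0}\mathbb E\|\hat\mu_0-\mu_0\|^2\le d^{o(1)}$. For every second-stage learner, the estimator (2) with $g\equiv0$ satisfies*
$$R(\hat\tau)\ge4V_{j_1}-o(1).$$
*Algorithm 1 with $g\equiv0$ has $R(\hat\tau)\to4V_{j_1}$. The lower bound also holds for $g=n/(m+n)$ if, in addition, $R(\hat\tau_0)\le d^{o(1)}$.*

**Proof of Theorem 2.** See Appendices A.2 and A.3. $\square$

**Remark 3.** *Both $d^{o(1)}$ conditions hold if each base learner predicts within the range of its training responses, as KNN and regression forests do. Indeed, Lemma 1 and (F1) make the centered outcomes sub-Gaussian, so the errors are $O(\log d)$.*

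By Theorem 1, $4V_{j_1}$ is the limit of $R_{nn}$. In the worst case, the usual weights thus do no better than discarding all but $n$ controls. They lose the factor $(j_0/j_1)^\alpha$ when $j_0\le2j_1$. For every $\alpha$, the factor tends to four as $j_0/j_1\to\infty$.

### 3.4. The Risk When the Base Learner Is KNN

Call a base learner an *averaging rule* if its prediction is a convex combination of the responses, with coefficients that depend only on covariates. KNN with any deterministic number of neighbors is an example.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let all four base learners be averaging rules.*

1. *If $g$ depends only on covariates, then $R(\hat\tau)\ge4V_1-o(1)$.*
2. *For every weight $g\in[0,1]$, even one chosen with knowledge of the data and of $\tau$, we have $R(\hat\tau)\ge c-o(1)$. Here $c>0$ depends only on $L$, $\alpha$ and $\sigma$.*

**Proof of Theorem 3.** See Appendix A.4. $\square$

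Part 1 covers the estimator in Theorem 2 of [2]. When $j_0\le2j_1$, its risk asymptotically exceeds the minimax risk by a factor of at least $j_0^\alpha$.

## 4. Examples

Table 1 evaluates the three theorems for Lipschitz responses.

**Table 1.** Limiting worst-case risks for $\alpha=1$, in units of $L^2/\pi^2$.

| $n$ | $m$ | KNN, $g\equiv0$ | Algorithm 1, $g\equiv0$ | Minimax (Algorithm 1, $g\equiv1$) |
|---|---|---|---|---|
| $d^{1.8}$ | $d^{1.8}$ | $\ge4$ | $2$ | $2$ |
| $d^{1.8}$ | $d^{2.7}$ | $\ge4$ | $2$ | $4/3$ |
| $d^{1.8}$ | $d^{3.6}$ | $\ge4$ | $2$ | $1$ |
| $d^{3.6}$ | $d^{3.6}$ | $\ge4$ | $1$ | $1$ |
| $d^{1.8}$ | $d^{7.2}$ | $\ge4$ | $2$ | $2/3$ |

Rows 1 and 3 show that squaring the number of controls halves the minimax risk. Rows 3 and 4 show that then squaring the number of treated units brings no further gain.

## 5. Conclusions

Under Assumptions 1 and 2 with $j_0\le2j_1$, the estimator analyzed in [2] can be improved in two steps. A better base learner lowers its limiting risk from at least $4V_1$ to $4V_{j_1}$. Reversing the weight lowers it to $4V_{j_0}$, and no estimator does better.

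For $\alpha<1$ and $j_0>2j_1$ we obtain bounds but not the limit, so the threshold is proved sharp only for $\alpha=1$. We do not treat integer exponents, and the proof gives no rate of convergence in $d$. The comparison of weights concerns the worst case over $\mathcal D^H_{mn}$. It need not hold when the effect is known to be simpler than the responses.

## Appendix A

Constants below do not depend on $d$.

### Appendix A.1

The proof of Proposition 1 needs three lemmas.

**Lemma A1.** *Let $Y_1$ and $Y_0$ be independent centered Gaussian vectors. Suppose that $Y_w$ has independent coordinates with variances at most $1/(\pi^2j_w)$, where $q=j_1/j_0\le1$. If $F$ is a Hölder function of $(Y_1,Y_0)$, then*
$$q\operatorname{Var}F+(1-q)\,\mathbb E\operatorname{Var}(F\mid Y_1)\le V_{j_0}.$$

**Proof of Lemma A1.** We first show that a Hölder function $F$ of a standard Gaussian vector satisfies
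$$\operatorname{Var}F\le\tfrac14L^2\,\mathbb E|2Z|^{2\alpha}.\tag{A1}$$
Let $\psi(t)=\inf\{y:\mathbb P(F\le y)\ge\Phi(t)\}$, so that $\psi(Z)$ has the law of $F$. By (F2), $\psi$ is Hölder. We may assume that $\psi$ is strictly increasing, by adding $\delta\arctan$ and letting $\delta\to0$ at the end. We may also assume that $\mathbb E\psi(Z)=0$.

Let $\varphi=\Phi'$. The function $t\mapsto\int_t^\infty\psi\varphi$ increases strictly from $0$ to a maximum $y_0$ and then decreases strictly to $0$. For $0<y<y_0$, let $s(y)<t(y)$ be the two points where it equals $y$. Put $a=-\psi(s)$, $b=\psi(t)$ and $\ell=t-s$. Then
$$\operatorname{Var}F=\int_0^{y_0}(a+b)\,dy,\qquad-\ell'=\frac1{a\varphi(s)}+\frac1{b\varphi(t)}.$$
By the Cauchy–Schwarz inequality, and because $\varphi^{-1/2}$ is even and convex,
$$(a+b)(-\ell')\ge\big(\varphi(s)^{-1/2}+\varphi(t)^{-1/2}\big)^2\ge\frac4{\varphi(\ell/2)}.$$
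Since $a+b\le L\ell^\alpha$, it follows that $a+b\le\frac14L^2\ell^{2\alpha}\varphi(\ell/2)(-\ell')$. Integration gives (A1).

Now write $Y_1=\sqrt q\,Y'+\sqrt{1-q}\,Y''$, where $Y',Y''$ are independent copies. The vector $(\sqrt q\,Y',Y_0)$ is a linear contraction of a $N(0,I/(\pi^2j_0))$ vector. Hence (A1) gives $\operatorname{Var}(F\mid Y'')\le V_{j_0}$. The Hermite expansion gives
$$\operatorname{Var}\mathbb E[F\mid Y'']\le(1-q)\operatorname{Var}\mathbb E[F\mid Y_1].$$
Therefore $\operatorname{Var}F\le V_{j_0}+(1-q)\{\operatorname{Var}F-\mathbb E\operatorname{Var}(F\mid Y_1)\}$, which is the claim. $\square$

Extend functions on the cube evenly in each coordinate, and write $f=\sum_{\xi\in\mathbb Z^d}\hat f(\xi)e^{\mathrm i\pi\xi\cdot x}$. The coefficients are real and invariant under sign changes of the coordinates of $\xi$. Let $f_{[i]}$ be the part of this sum with $\xi_i\ne0$. For $f\in\mathcal H_r$ we have $\sum_i\|f_{[i]}\|^2\le r\|f\|^2$.

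For $f\in\mathcal H_r$ and $1\le t\le r$, define a matrix $M_t^f$ with rows $v\in\mathbb Z^d$, $|v|^2=r-t$, and columns $p\in\mathbb Z^d$, $|p|^2=t$. Its entry is $\hat f(v+p)$ if $v$ and $p$ have disjoint supports, and zero otherwise. Put
$$\iota(f)=\max\Big\{\max_i\|f_{[i]}\|,\ \max_{1\le t<r}\|M_t^f\|_{\rm op}\Big\}.$$

**Lemma A2.** *Let $f\in\mathcal H_r$.*

1. *If $a\in\mathcal H_s$ and $s\le r$, then $\|\nabla f\cdot\nabla a-\pi^2r\langle f,a\rangle\|\le C_r\,\iota(f)\|a\|$.*
2. *If $1\le t<r$, then $\|M_t^f\|_{\rm op}\le\sup\langle f,ab\rangle+C_r\max_i\|f_{[i]}\|$, where the supremum is over $a\in\mathcal H_{r-t}$ and $b\in\mathcal H_t$ of norm at most one.*

**Proof of Lemma A2.** For part 1, expand
$$\nabla f\cdot\nabla a=-\pi^2\sum_{\xi,\xi'}(\xi\cdot\xi')\hat f(\xi)\hat a(\xi')e^{\mathrm i\pi(\xi+\xi')\cdot x}.$$
The constant term is $\pi^2r\langle f,a\rangle$. Write $\xi=v+p$ and $\xi'=v'-p$, where $p$ is the restriction of $\xi$ to the coordinates at which $\xi+\xi'$ vanishes. Both $v$ and $v'$ are supported within the support of $\xi+\xi'$. Each frequency therefore arises from at most $C_r$ pairs $(v,v')$, and it suffices to bound the sum of the squared contributions of these pairs.

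For a given pair, $p$ ranges over the vectors with support disjoint from those of $v$ and $v'$ and with
$$|p|^2=t:=r-|v|^2=s-|v'|^2.$$
The factor $\xi\cdot\xi'=v\cdot v'-t$ is bounded by $r$ and does not depend on $p$. There are three cases.

- If $t=r$, then $v=v'=0$, which gives the constant term.
- If $0<t<r$, the sum over $p$ is an entry of $M_t^f(M_t^a)^\top$. This matrix has Frobenius norm at most $2^{r/2}\iota(f)\|a\|$.
- If $t=0$, only pairs with intersecting supports contribute. Their squared contributions sum to at most $C_r\sum_i\|f_{[i]}\|^2\|a_{[i]}\|^2\le C_r\,r\,\iota(f)^2\|a\|^2$.

For part 2, the matrix $M_t^f$ is invariant under sign changes in $v$ and in $p$ separately. Its norm therefore equals $\hat a^\top M_t^f\hat b$ for some admissible $a,b$. This is the contribution of the pairs with disjoint supports to
$$\langle f,ab\rangle=\sum_{v,p}\hat a(v)\hat b(p)\hat f(v+p).$$
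Any other nonzero term has intersecting supports and $v\cdot p=0$, since $|v+p|^2=r$. Hence $v_ip_i>0$ for some $i$, and $i$ lies in the supports of $v$, $p$ and $v+p$. Let $\sharp$ replace Fourier coefficients by their absolute values. By Hölder's inequality and (F1), these terms total at most
$$\sum_i\int a_{[i]}^\sharp b_{[i]}^\sharp f_{[i]}^\sharp\le C_r\sum_i\|a_{[i]}\|\|b_{[i]}\|\|f_{[i]}\|\le C_r\,r\max_i\|f_{[i]}\|.\qquad\square$$

Fix a nonprincipal ultrafilter on the dimensions $d$. For the rest of this subsection, limits are taken along it. Let $\mathbb L$ be the Hilbert space of $L^2$-bounded sequences $f=(f_d)$, with norm $\lim\|f_d\|$, modulo sequences of norm zero. Let $\mathbb H_r$ be the closed subspace of sequences with $f_d\in\mathcal H_r$.

By (F1), finite sums of elements of the spaces $\mathbb H_r$ form an algebra, and multiplication is continuous on each $\mathbb H_r\times\mathbb H_s$. Both $\Delta f$ and $\nabla f\cdot\nabla a=\frac12\{\Delta(fa)-f\Delta a-a\Delta f\}$ are well defined in this algebra.

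Call a sequence of the form $(\cos\pi x_{i_d})_d$ a *coordinate element*. Let $\mathbb B_0$ be the algebra generated by the constants and all coordinate elements. For $r\ge1$, let
$$\mathbb G_r=\mathbb H_r\cap\mathbb B_{r-1}^\perp,$$
and let $\mathbb B_r$ be the algebra generated by $\mathbb B_{r-1}$ and $\mathbb G_r$.

**Lemma A3.** *For every $r\ge1$:*

1. *$\nabla f\cdot\nabla a=\pi^2r\langle f,a\rangle$ whenever $f\in\mathbb G_r$, $a\in\mathbb H_s$ and $s\le r$;*
2. *$\Delta\mathbb B_r\subset\mathbb B_r$;*
3. *$\mathbb B_r\cap\mathbb H_r$ is dense in $\mathbb H_r$.*

**Proof of Lemma A3.** A coordinate element $c$ satisfies $|\nabla c|^2=\pi^2(1-c^2)$, and distinct coordinate elements have orthogonal gradients. Thus statements 2 and 3 hold for $r=0$. We argue by induction.

Let $f\in\mathbb G_r$. By statement 3 at lower levels, the closure of $\mathbb B_{r-1}$ contains every product $ab$ with $a\in\mathbb H_s$, $b\in\mathbb H_t$ and $s,t<r$. For any sequence $i=i_d$, it also contains
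$$f_{[i]}=\sum_{1\le l\le\sqrt r}\cos(\pi lx_i)\,b_l,\qquad b_l\in\mathbb H_{r-l^2},$$
because $\cos(\pi lx_i)\in\mathbb B_0$. Hence $\langle f,ab\rangle=0$ and $\|f_{[i]}\|^2=\langle f,f_{[i]}\rangle=0$. Choosing maximizers $i_d,a_d,b_d$ in Lemma A2(2) gives $\lim\iota(f_d)=0$. Statement 1 now follows from Lemma A2(1).

The generators of $\mathbb B_r$ are eigenvectors of $\Delta$, and the inner products of their gradients lie in $\mathbb B_r$. The product rule gives statement 2.

On any given element of $\mathbb B_{r-1}$, the projection onto $\mathbb H_r$ acts as a polynomial in $\Delta$. It therefore maps $\mathbb B_{r-1}$ into itself. Hence $\mathbb G_r$ is the orthogonal complement of $\mathbb B_{r-1}\cap\mathbb H_r$ in $\mathbb H_r$, which gives statement 3. $\square$

**Proof of Proposition 1.** It suffices to bound the limit along an arbitrary nonprincipal ultrafilter, for an arbitrary sequence $f=(f_d)$ of centered Hölder functions. Fix $\delta>0$.

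*Step 1: Finitely many variables.* By Lemmas 1 and A3, $f$ is within $\delta$ of a polynomial in finitely many coordinate elements $c=(c_l)$ and finitely many orthogonal elements $y_i\in\mathbb G_{r_i}$. Normalize so that $\|y_i\|^2=1/(\pi^2r_i)$. Lemma A3(1) gives
$$\nabla y_i\cdot\nabla y_l=\mathbf 1\{i=l\},\qquad\nabla y_i\cdot\nabla c_l=0.\tag{A2}$$
Let $\nu$ be the limit law of $(c,y)$ at a uniform point of the cube. By (F1), integrals of continuous functions of polynomial growth converge. Thus $\chi\mapsto\chi(c,y)$ extends to an isometry $J:L^2(\nu)\to\mathbb L$ whose range contains the polynomial above. With $F=J^*f$, we get $\|f-JF\|\le\delta$. By duality with $L^1(\nu)$, the map $J^*$ does not increase uniform bounds.

*Step 2: The variables are Gaussian and $F$ is Hölder.* Let $u\in\mathbb L$ be a sequence of $\Lambda$-Lipschitz functions. Let $\theta$ be a unit vector and let $\chi$ be smooth with compact support. The vector field $u\,\chi(c,y)\nabla(\theta\cdot y)$ has zero normal component on the boundary of the cube. The divergence theorem and (A2) give
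$$\Big|\int J^*u\,\Big(\theta\cdot\nabla_y\chi-\pi^2\chi\sum_ir_i\theta_iy_i\Big)\,d\nu\Big|\le\Lambda\int|\chi|\,d\nu.\tag{A3}$$
For $u=1$ and $\Lambda=0$, this says that the measure $\exp(\pi^2\sum_ir_iy_i^2/2)\,\nu$ has vanishing derivatives in $y$. So under $\nu$ the $y_i$ are independent $N(0,1/(\pi^2r_i))$ variables, independent of $c$.

For general $u$, (A3) now bounds the weak directional derivatives of $J^*u$ in $y$ by $\Lambda$. Hence $J^*u$ is $\Lambda$-Lipschitz in $y$ for almost every $c$. Apply this to the functions $u_t$ of Lemma 1. Outside a null set, for all rational $t>0$,
$$|F(c,y)-F(c,y')|\le L\alpha t^{\alpha-1}|y-y'|+L(1-\alpha)t^\alpha.$$
Letting $t\to|y-y'|$ shows that $F$ has a version that is Hölder in $y$.

*Step 3: Conditioning.* Let $F_w$ be the conditional expectation of $F$ given $c$ and those $y_i$ with $r_i<j_w$. Condition on $c$ and the $y_i$ with $r_i<j_1$. Apply Lemma A1 with $Y_1=(y_i:j_1\le r_i<j_0)$ and $Y_0=(y_i:r_i\ge j_0)$. This gives
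$$q\|F-F_1\|_{L^2(\nu)}^2+(1-q)\|F-F_0\|_{L^2(\nu)}^2\le V_{j_0}.$$
In $L^2(\nu)$, $F_w$ is a limit of finite linear combinations of cosines of affine functions of its conditioning variables. Since $j_w\ge2$, each such affine function is a bounded sequence in $\mathcal H_{<j_w}$. Each combination therefore lies in $\mathcal C_{j_w}(k_d)$ for large $d$, and
$$\lim\operatorname{dist}\big(f_d,\mathcal C_{j_w}(k_d)\big)\le\|F-F_w\|_{L^2(\nu)}+\delta.$$
Let $\delta\to0$. $\square$

### Appendix A.2

Write $f^\circ=f-\int f$. Let $P_{j,k}f$ be $\int f$ plus the $L^2$ projection of $f^\circ$ onto $\mathcal C_j(k)$.

Suppose that $p$ and $p'$ minimize $\|h\|^2-2\lambda(h)$ and $\|h\|^2-2\lambda'(h)$ over $\mathcal C_j(k)$, for linear functionals $\lambda$ and $\lambda'$. Adding the two first-order conditions gives
$$\|p-p'\|^2\le(\lambda-\lambda')(p-p')\le2\sup_{h\in\mathcal C_j(k)}|(\lambda-\lambda')(h)|.\tag{A4}$$

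**Lemma A4.** *Let $(X_i,T_i)_{i\le\ell}$ be i.i.d., with $X_i$ uniform, $\mathbb E[T_i\mid X_i]=f(X_i)$ and $\operatorname{Var}T_i\le B^2$. The output $\hat f$ of $\mathcal A_{j,k}$, $k\ge1$, satisfies*
$$\mathbb E\|\hat f-P_{j,k}f\|^2\le C_j\Big(B^2/\ell+Bk^2\sqrt{d^{j-1}/\ell}\Big).$$

**Proof of Lemma A4.** By translation, assume that $\mathbb ET_i=0$, so $\mathbb E\bar T^2\le B^2/\ell$. Apply (A4) with $\lambda(h)=\ell^{-1}\sum_i(T_i-\bar T)h(X_i)$ and $\lambda'(h)=\langle f,h\rangle$. The supremum in (A4) is at most
$$k|\bar T|+k\sup_a\Big|\frac1\ell\sum_iT_i\cos a(X_i)-\langle f,\cos a\rangle\Big|,$$
where $a\in\mathcal H_{<j}$ and $\|a\|\le k$. By symmetrization and the contraction principle [15], the last supremum has expectation at most
$$\frac{2B}{\sqrt\ell}+4\,\mathbb E\sup_a\Big|\frac1\ell\sum_i\eta_iT_ia(X_i)\Big|,$$
where the $\eta_i$ are independent random signs. The space $\mathcal H_{<j}$ has an orthonormal basis of $O(d^{j-1})$ functions bounded by $2^{j/2}$. By the Cauchy–Schwarz inequality, the last expectation is at most $C_jkB\sqrt{d^{j-1}/\ell}$. $\square$

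**Proof of the upper bounds in Theorems 1 and 2.** The base learners commute with adding constants, so assume that $\int\mu_0=\int\mu_1=0$. Put $P_1=P_{j_1,k}$ and $P_0=P_{j_0,k^2}$. Both maps are $2$-Lipschitz in $L^2$.

Given the first-stage fit from the other arm, the imputed outcomes are i.i.d. with variance $O(k^4)$. Since $k=\log d$ and $\gamma_w>j_w-1$, Lemma A4 gives, uniformly over the model,
$$\mathbb E\|\hat\tau_0-P_0(P_1\mu_1-\mu_0)\|^2\to0,\qquad\mathbb E\|\hat\tau_1-P_1(\mu_1-P_0\mu_0)\|^2\to0.$$

If $h\in\mathcal C_{j_0}(k)$, then $\pm kh\in\mathcal C_{j_0}(k^2)$. The first-order condition for the projection $p$ of $f^\circ$ gives
$$|\langle f-P_0f,h\rangle|\le\frac{\langle f^\circ-p,p\rangle}{k}\le\frac{\|f^\circ\|^2}{4k}.\tag{A5}$$

*The weight $g\equiv1$.* Put $p_1=P_1\mu_1$, $f=p_1-\mu_0$ and $e=f-P_0f$. Then $\|f\|\le2L$ and
$$\tau-P_0f=(\mu_1-p_1)+e.$$
For large $d$ and $h\in\mathcal C_{j_0}(k)$, we have $p_1^\circ-h\in3\,\mathcal C_{j_0}(k)\subset\mathcal C_{j_0}(k^2)$. With $\epsilon=\sqrt{V_{j_0}}$, Proposition 1 then gives
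$$\|e\|\le\operatorname{dist}(\mu_0,\mathcal C_{j_0}(k))\le\epsilon+o(1).$$

Let $\rho_w=\operatorname{dist}(\mu_1,\mathcal C_{j_w}(k))$, so that $\rho_0\le\rho_1\le L$. Let $h$ be the point of $\mathcal C_{j_0}(k)$ nearest to $\mu_1$. By (A5), $\langle\mu_1-p_1,e\rangle=\langle\mu_1-h,e\rangle+o(1)$. Hence
$$\mathbb E\|\hat\tau_0-\tau\|^2\le\rho_1^2+2\rho_0\epsilon+\epsilon^2+o(1).\tag{A6}$$
Proposition 1 gives $q\rho_1^2+(1-q)\rho_0^2\le\epsilon^2+o(1)$. We now bound (A6), omitting $o(1)$ terms.

- If $q\ge1/2$, then $\rho_1^2+\rho_0^2\le2\epsilon^2$. Since $2\rho_0\epsilon\le\rho_0^2+\epsilon^2$, the bound is $4\epsilon^2$.
- If $q<1/2$, use $2\rho_0\epsilon\le\frac{1-q}q\rho_0^2+\frac q{1-q}\epsilon^2$. The bound is $\epsilon^2/\{q(1-q)\}$. For $\alpha=1$ this is the limit in Theorem 1(2), and it exceeds $4\epsilon^2$.
- In all cases, $\rho_1^2\le V_{j_1}$ and $\rho_0\le\epsilon$. The bound is $V_{j_1}+3V_{j_0}$.

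*The weight $g\equiv0$.* Here $\mu_1-P_0\mu_0=\tau+e'$, where $e'=\mu_0-P_0\mu_0$. By (A5), $\langle e',h\rangle=O(1/k)$ uniformly over $h\in\mathcal C_{j_1}(k)$. Taking $h\equiv k$ gives $\int e'=O(1/k^2)$. Now (A4) shows that $\|P_1(\tau+e')-P_1\tau\|\to0$. Since $\tau$ is Hölder with constant $2L$, Proposition 1 gives $\|\tau-P_1\tau\|^2\le4V_{j_1}+o(1)$. $\square$

### Appendix A.3

Put $u_i=\sqrt2\cos\pi x_i$. A *field of order $j$* is a random function
$$G(x)=\frac1{\pi\sqrt j}\binom dj^{-1/2}\sum_{|A|=j}z_A\prod_{i\in A}u_i,$$
where $A\subset\{1,\dots,d\}$ and $z=(z_A)$ is a standard Gaussian vector.

As functions of $x$, both $\mathbb EG(x)^2$ and $\mathbb E|\nabla G(x)|^2$ are U-statistics with bounded kernels. Their means are $1/(\pi^2j)$ and $1$. Let $\mathcal T$ be the set of $x$ at which both are within $d^{-1/4}$ of their means, for each $j\in\{1,j_1,j_0\}$. By Hoeffding's inequality, the complement of $\mathcal T$ has volume $O(e^{-c\sqrt d})$.

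**Lemma A5.** *Let $F=\sqrt{1-b^2}\,G+bG'$, where $b\in[0,1]$ is fixed and $G,G'$ are independent fields with orders in $\{1,j_1,j_0\}$. There is a $1$-Lipschitz function $U$, determined by $F$, such that*
$$\sup_{x\in\mathcal T}\mathbb E\{U(x)-F(x)\}^2\to0\qquad\text{and}\qquad\mathbb E\|U-F\|^2\to0.$$

**Proof of Lemma A5.** All estimates are uniform in $x\in\mathcal T$. The covariance matrix of the Gaussian vector $\nabla F(x)$ has trace $1+o(1)$, diagonal entries $O(d^{-1})$ and other entries $O(d^{-2})$. Thus $\operatorname{Var}|\nabla F(x)|^2=O(1/d)$, and $|\nabla F(x)|\to1$ in probability.

As a polynomial in $u$, a field of order $j$ equals $O(d^{-j/2})$ times $Q(u,\dots,u)$, where
$$Q(v^1,\dots,v^j)=\sum_{i_1<\dots<i_j}z_{\{i_1,\dots,i_j\}}v^1_{i_1}\cdots v^j_{i_j}.$$
At unit vectors, $Q$ is Gaussian with variance at most one. A union bound over $1/(2j)$-nets of the unit spheres shows that $Q$ has norm $O_P(\sqrt d)$. So the Hessian of $F$ in $u$ has operator norm $O_P(d^{-1/2})$ throughout the ball $|u|\le\sqrt{2d}$.

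At the point $u(x)$, each first derivative in $u$ is centered Gaussian with variance $O(1/d)$. The largest of them in absolute value is thus $o_P(1)$. Taylor expansion, first in $u$ and then in $x$, gives
$$|F(y)-F(x)|\le\{1+o_P(1)\}|y-x|+o_P(1)|y-x|^2\quad\text{for all }y.\tag{A7}$$

Fix $M\ge1$ and let $F^M$ be $F$ truncated to $[-M,M]$. Define
$$U(x)=\max_y\Big\{\frac{F^M(y)}{1+1/M}-|x-y|\Big\}.$$
This function is $1$-Lipschitz and bounded by $M$. Only points with $|y-x|\le2M$ can attain the maximum. By (A7), $y=x$ attains it with probability tending to one. Since $F(x)$ is Gaussian with bounded variance, both claims follow on letting $M\le\log d$ tend to infinity slowly enough. $\square$

The function $S(t)=\frac L2\operatorname{sgn}(t)|2t|^\alpha$ is odd and Hölder. Hence $S(U)$ is Hölder whenever $U$ is $1$-Lipschitz.

**Proof of the lower bounds in Theorem 1.** Let $G_0,G_1$ be independent fields of orders $j_0,j_1$, with coefficient vectors $z_0,z_1$. Put
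$$F_0=G_0,\qquad F_1=\sqrt{1-b^2}\,G_1+bG_0.$$
Let $U_w$ approximate $F_w$ as in Lemma A5. We use the prior $\mu_0=-S(U_0)$, $\mu_1=S(U_1)$. It satisfies $\mathbb E\|\mu_w\|^2=O(1)$.

Let $D$ denote the data and $\mathrm I$ mutual information. Comparison with the law that has both responses zero gives
$$\mathrm I(z_0;D)\le\frac{m\,\mathbb E\|\mu_0\|^2+n\,\mathbb E\|\mu_1\|^2}{2\sigma^2}=o(d^{j_0}).$$
Since $\mu_0$ depends only on $z_0$, comparison with the responses $(\mu_0,0)$ gives
$$\mathrm I(z_1;D\mid z_0)\le\frac{n\,\mathbb E\|\mu_1\|^2}{2\sigma^2}=o(d^{j_1}).$$

Apply (F3) to the law of $z_0$ given $D$. With fresh randomness, apply it to the law of $z_1$ given $(D,z_0)$. We obtain standard Gaussian vectors $z_0',z_1'$ with $\mathbb E|z_w-z_w'|^2=o(d^{j_w})$. Here $z_0'$ is independent of $D$, and $z_1'$ is independent of $(D,z_0,z_0')$.

Build $F_0',F_1'$ from these vectors. The products $\prod_{i\in A}u_i$ are orthonormal, so $\mathbb E\|F_w-F_w'\|^2\to0$. Put $\tau'=S(F_1')+S(F_0')$. Lemma A5 and Jensen's inequality give $\mathbb E\|\tau-\tau'\|^2\to0$.

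The function $\tau'$ is independent of $D$ and has mean zero at each point. Therefore every estimator satisfies $\mathbb E\|\hat\tau-\tau'\|^2\ge\mathbb E\|\tau'\|^2$. By the triangle inequality,
$$\liminf R_{mn}\ge\mathbb E\Big[S\Big(\frac{\sqrt{1-b^2}\,Z_1}{\pi\sqrt{j_1}}+\frac{bZ_0}{\pi\sqrt{j_0}}\Big)+S\Big(\frac{Z_0}{\pi\sqrt{j_0}}\Big)\Big]^2,$$
where $Z_0,Z_1$ are independent standard normal variables. The right side equals $4V_{j_0}$ at $b=1$ and $V_{j_1}+V_{j_0}$ at $b=0$. For $\alpha=1$ it equals
$$\frac{L^2}{\pi^2}\Big\{\frac{1-b^2}{j_1}+\frac{(1+b)^2}{j_0}\Big\}.$$
When $j_0>2j_1$, the choice $b=j_1/(j_0-j_1)$ gives part 2. $\square$

**Proof of the lower bound in Theorem 2.** Let $U$ approximate a field $G$ of order $j_1$ with coefficients $z$, and take $\mu_1=-\mu_0=S(U)$. The second stage sees only
$$D'=\big(X_i^1,\ Y_i^1-\hat\mu_0(X_i^1)\big)_{i\le n}.$$
Given $(z,\hat\mu_0)$, this is a Gaussian regression sample with mean function $\mu_1-\hat\mu_0=\tau+(\mu_0-\hat\mu_0)$. Hence
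$$\mathrm I(z;D')\le\frac n{2\sigma^2}\mathbb E\|\mu_1-\hat\mu_0\|^2\le nd^{o(1)}=o(d^{j_1}).$$
As above, (F3) gives a copy $G'$ of $G$, independent of $D'$, with $\mathbb E\|\tau-2S(G')\|^2\to0$. Thus $R(\hat\tau_1)\ge4V_{j_1}-o(1)$.

Now let $g=n/(m+n)$. If $j_1=j_0$, apply Theorem 1. Otherwise $g\le d^{-c}$ for some $c>0$ and all large $d$, and the claim follows from
$$R(\hat\tau)^{1/2}\ge(1-g)R(\hat\tau_1)^{1/2}-gR(\hat\tau_0)^{1/2}.\qquad\square$$

### Appendix A.4

**Proof of Theorem 3.** Let $U$ approximate a field $G$ of order one, and take $\mu_1=-\mu_0=S(U)$. Let $X$ be a uniform test point, and list the covariates of both arms as $X_1,\dots,X_{m+n}$. By Hoeffding's inequality, with probability tending to one all these points lie in $\mathcal T$ and
$$\max_i|\operatorname{Cov}_z(G(X),G(X_i))|\le d^{-1/4}.$$
Condition on covariates with these properties. Then $G(X_i)=\beta_iG(X)+G_i^\perp$, where $\max_i|\beta_i|\to0$ and the vector $(G_i^\perp)$ is independent of $G(X)$.

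For averaging rules,
$$\hat\tau_w(X)=\sum_ia_{wi}S(U(X_i))+\zeta_w.$$
The $a_{wi}$ are nonnegative, depend only on covariates, and sum to $2$. The noise terms $\zeta_w$ are centered, are independent of $G$, and have variance at most $2\sigma^2$.

Define $\tilde\tau_w$ by replacing each $U(X_i)$ with $G_i^\perp$. By Lemma A5 and Minkowski's inequality, both $\hat\tau_w(X)-\tilde\tau_w$ and $\tau(X)-2S(G(X))$ tend to zero in mean square. Moreover, $(\tilde\tau_0,\tilde\tau_1)$ is independent of $2S(G(X))$, which has mean zero and variance $4V_1+o(1)$. This proves part 1.

For part 2, put $B^2=4V_1+2\sigma^2+1$. For large $d$ we have $\mathbb E\tilde\tau_w^2\le B^2$, so $\max_w|\tilde\tau_w|\le2B$ with probability at least $1/2$. Independently, $|2S(G(X))|\ge2B+1$ with probability tending to $\mathbb P(|2S(Z/\pi)|\ge2B+1)>0$. On both events, every convex combination of $\tilde\tau_0$ and $\tilde\tau_1$ is at distance at least one from $2S(G(X))$. This proves part 2. $\square$
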